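# An Informational Characterisation of the Orbits of Equivariance Groups from Linearly Many Channel Uses

Claude

*Autonomous unpublished manuscript*

## Abstract

The Divergence Information Bottleneck (DIB) of Charvin, Catenacci Volpi and Polani characterises the equivariances of a finite channel as the pairs of permutations that an optimal compression cannot detect. That compression, however, can merge distinct orbits of the equivariance group, and its authors ask for a DIB that returns the orbits themselves. We show that no change of exponential family on the input-output alphabet achieves this, and then construct a DIB that does. It also preserves the information about the pattern of coincidences between the compressed symbol and $k$ further uses of the channel. For $k=0$ it is the original problem. For $k\ge 704\,|\mathcal X||\mathcal Y|$, its fully preserving solutions are exactly the projection on orbits, up to congruent channels. This order of $k$ is optimal for all alphabets with at least three symbols each, however unbalanced. The constant $704$ also holds for systems of any number of separately permuted variables. Finally, we prove that partial preservation approximately recovers the orbits of perturbed equivariances.

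## 1. Introduction

A symmetry group simplifies a system by sorting its states into orbits. If symmetry is to be explained by informational parsimony, this sorting should be the solution of a compression problem that can be written down without knowing the group.

Charvin et al. (2024) pursue this programme with the DIB, a generalisation of the Information Bottleneck (Tishby et al., 2000) that builds on Charvin et al. (2023); see also the thesis of Charvin (2026). For invariances of channels and of distributions, their optimal encoders are the projections on orbits. For channel equivariances their theorem is weaker: the encoder determines the group, but it only clusters input-output pairs by the value of $p(y|x)$. They leave open the design of an instance or variation of the DIB that yields the orbits. We are not aware of an earlier solution.

Our solution uses *patterns*, which record which symbols of a sample coincide and forget their names (Orlitsky et al., 2004). Pattern probabilities are polynomials in the channel, akin to the rooted homomorphism counts that determine the orbits of weighted graphs (Lovász, 2006; Cai and Govorov, 2019). Once our problem is set up, the degree bound of Göbel (1995) for permutation invariants shows that about $(|\mathcal X||\mathcal Y|)^2/2$ channel uses are enough. Most of our work goes into reducing this to the optimal order $|\mathcal X||\mathcal Y|$. Degree bounds for weighted graphs (Thiéry, 2000; Hordan et al., 2026) cannot give this order in general. Indeed, Hordan et al. (2026) prove a lower bound that is quadratic in the number of vertices, which here would be $|\mathcal X|+|\mathcal Y|$.

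In Section 2, we recall the theorem to be improved and show that changing the exponential family cannot repair it. Section 3 introduces the new instance and states the main theorem, a version for perturbed equivariances, and the underlying degree bound. We discuss limitations in Section 4 and conclude in Section 5.

**Assumptions and notations.** Alphabets are finite, apart from the bottleneck alphabet $\mathcal T=\mathbb N$. We write $\Delta_{\mathcal A}$ for the simplex, $\mathcal U(\mathcal A)$ for the uniform distribution, $\mathrm{Bij}(\mathcal A)$ for the permutations and $e_{\mathcal A}$ for the identity of $\mathcal A$. The image of a distribution $p$ through a channel $\kappa\in C(\mathcal A,\mathcal T)$ is $\kappa\cdot p$. A channel $\gamma$ is *congruent* if $f\circ\gamma$ is the identity for some function $f$. The projection on the orbits of a group $G$ is $\pi_G$. For an array $M\in\mathbb R^{\mathcal A}$ and $g\in\mathrm{Bij}(\mathcal A)$, we set $M^g(a):=M(ga)$. Information is measured in nats, and $\lg:=\log_2$.

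## 2. Divergence Information Bottleneck and Projections on Orbits

Fix $p\in\Delta_{\mathcal A}$, an exponential family $\mathcal E$ and a set of encoders $C\subseteq C(\mathcal A,\mathcal T)$. Let $\tilde p$ minimise $D(p\|\cdot)$ on the closure of $\mathcal E$. For $0\le\lambda\le\Lambda:=D(p\|\tilde p)$, the DIB is

$$
\mathrm{DIB}(\lambda):=\operatorname*{arg\,min}_{\kappa\in C:\ D(\kappa\cdot p\|\kappa\cdot\tilde p)\ge\lambda} I_\kappa(A;T). \tag{1}
$$

Appendix E comments on the form of the constraint. On $\mathcal A=\mathcal X\times\mathcal Y$, let $\mathcal E_{\rm ce}:=\Delta_{\mathcal X}\otimes\{\mathcal U(\mathcal Y)\}$, for which $\tilde p=p(X)\,\mathcal U(\mathcal Y)$. The equivariance group $G$ consists of the pairs of permutations $g=(\sigma,\tau)$ with $p(\tau y|\sigma x)=p(y|x)$ for all $x,y$.

**Theorem 1 (Charvin et al., 2024, Sections 3.1 and 3.2).** *Let $p$ have full support and $C=C(\mathcal A,\mathcal T)$. Then $\mathrm{DIB}(\Lambda)=\{\gamma\circ\pi:\gamma\text{ congruent}\}$, where $\pi$ is the projection on the level sets of $p/\tilde p$. For $\mathcal E=\mathcal E_{\rm ce}$ and any pair of permutations $g$:*

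*(i) If $\kappa\in\mathrm{DIB}(\Lambda)$, then $g\in G$ if and only if $\kappa\circ g=\kappa$.*

*(ii) If $g\in G$, then $\kappa\circ g=\kappa$ for every $\lambda$ and every $\kappa\in\mathrm{DIB}(\lambda)$.*

*(iii) In general, $\pi\ne\pi_G$.*

One might hope to remove point (iii) with a better choice of $\mathcal E$. This is impossible.

**Proposition 2.** *Let $|\mathcal X|\ge2$ and $|\mathcal Y|\ge3$. For every exponential family $\mathcal E$ on $\mathcal X\times\mathcal Y$ and all $a\ne a'$ in $\mathcal X\times\mathcal Y$, there is a full-support $p$ for which $G$ is trivial and $\pi(a)=\pi(a')$.*

**Proof.** See Appendix A. ∎

We therefore enlarge the alphabet on which the divergence is measured, while still compressing only $A$.

## 3. Coincidence Patterns and Group Symmetries

### 3.1. General framework

Let $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_d=\mathcal X\times\mathcal Y$, where $\mathcal X$ gathers the first few factors (possibly none) and $\mathcal Y$ the others (at least one). We view a channel $W\in C(\mathcal X,\mathcal Y)$ as the array $W(x,y):=W(y|x)$, and define

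$$
\Gamma:=\mathrm{Bij}(\mathcal A_1)\times\dots\times\mathrm{Bij}(\mathcal A_d),\qquad G:=\{g\in\Gamma: W^g=W\}.
$$

One input factor and one output factor give the setting of Theorem 1. With no input factor, $G$ is the group of coordinatewise invariances of a joint distribution.

We assume $W>0$. No channel is lost in this way: if $W$ has zeros, we use $\frac12(W+1/|\mathcal Y|)$, which has the same group. Let $A\sim p:=p(X)W$, for any full-support $p(X)$. Independently of $A$, let $A^{(1)},\dots,A^{(k)}$ be independent input-output pairs of the channel with uniform input. Their common distribution is $\mu:=W/|\mathcal X|$.

**Definition 3.** The *pattern* $Z_k\in\mathcal Z_k$ is the orbit of $(A,A^{(1)},\dots,A^{(k)})$ under the diagonal action of $\Gamma$. Equivalently, it records, for each of the $d$ coordinates, which of the $k+1$ symbols are equal.

Consider problem (1) for the source $(A,Z_k)$, the hierarchical model $\mathcal E_{\rm ce}\otimes\Delta_{\mathcal Z_k}$, and encoders of the shape $\kappa\otimes e_{\mathcal Z_k}$. Neither the model nor the shape constraint depends on $W$ or $G$. The projection on the model is $\tilde p\otimes p(Z_k)$, with $\tilde p=p(X)\,\mathcal U(\mathcal Y)$. Hence the preserved divergence is

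$$
J_k(\kappa):=D(\kappa\cdot p\|\kappa\cdot\tilde p)+I_\kappa(T;Z_k),
$$

and the target function is $H(Z_k)+I_\kappa(A;T|Z_k)$. Dropping the constant, this instance of the DIB reads

$$
\mathrm{DIB}_k(\lambda):=\operatorname*{arg\,min}_{\kappa\in C(\mathcal A,\mathcal T):\ J_k(\kappa)\ge\lambda} I_\kappa(A;T|Z_k), \tag{2}
$$

for $0\le\lambda\le\Lambda_k:=D(p\|\tilde p)+I(A;Z_k)$. Since $Z_0$ is constant, $\mathrm{DIB}_0$ is the problem of Theorem 1 with $\mathcal E=\mathcal E_{\rm ce}$. We denote by $\pi_k$ the projection defined by the relation

$$
a\sim_k a'\quad\Leftrightarrow\quad W(a)=W(a')\ \text{ and }\ p(Z_k|a)=p(Z_k|a').
$$

### 3.2. Application to equivariances

**Theorem 4.** *The following holds.*

*(i) For all $k\ge 0$, $\mathrm{DIB}_k(\Lambda_k)=\{\gamma\circ\pi_k:\gamma\text{ congruent}\}$. For such an encoder $\kappa$ and $g\in\Gamma$, we have $g\in G$ if and only if $\kappa\circ g=\kappa$.*

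*(ii) If $g\in G$, then $\kappa\circ g=\kappa$ for all $k$, all $\lambda$ and all $\kappa\in\mathrm{DIB}_k(\lambda)$.*

*(iii) Each $\pi_{k+1}$ refines $\pi_k$. For every channel and every $k\ge704\,|\mathcal A|$, we have $\pi_k=\pi_G$, so that*

$$
\mathrm{DIB}_k(\Lambda_k)=\{\gamma\circ\pi_G:\gamma\text{ congruent}\}.
$$

*(iv) If $d\ge2$ and all $|\mathcal A_i|\ge3$, some channel has $\pi_k\ne\pi_G$ for all $k<c_d|\mathcal A|$. Here $c_d>0$ depends only on $d$, and $c_2=1/60$. For fixed $d$ and $\min_i|\mathcal A_i|\to\infty$, one can replace $c_d$ by $\frac12-o(1)$.*

**Proof.** See Appendices B and C. ∎

Points (i) and (ii) show that the conclusions of Theorem 1 persist at every level $k$. Point (iii) reverses its negative conclusion: the optimal compression now merges two input-output pairs exactly when an equivariance sends one to the other. By point (iv), the number of channel uses needed for this in the worst case is $\Theta(|\mathcal X||\mathcal Y|)$.

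The obstruction in point (iv) is not specific to patterns. Its proof applies to any side variable whose distribution given $A$ is a polynomial of degree at most $k$ in $W$ that is compatible with relabellings (a covariant family, in the sense of Appendix B.2). This includes label-blind experiments that choose their $k$ inputs adaptively.

### 3.3. Application to perturbed equivariances

Charvin et al. (2024) observe numerically that perturbed equivariances reappear under sufficient compression. For problem (2) we can prove such a statement, at the level of orbits. For a subgroup $G'\le\Gamma$, let

$$
\mathrm{BC}(g):=\sum_a\sqrt{\mu(a)\mu(ga)},\qquad \eta:=\sum_{g\in\Gamma:\ \pi_{G'}\circ g\ne\pi_{G'}}\mathrm{BC}(g)^k .
$$

The Bhattacharyya coefficient $\mathrm{BC}(g)$ is at most $1$, with equality exactly when $g\in G$.

**Theorem 5.** *Let $\bar W$ be a $G'$-equivariant channel with $D(W(\cdot|x)\|\bar W(\cdot|x))\le\delta$ for all $x$, and let $O:=\pi_{G'}(A)$. If $(k+1)\delta\le\xi\le\Lambda_k$, then every $\kappa\in\mathrm{DIB}_k(\Lambda_k-\xi)$ satisfies:*

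*(i) $I_\kappa(A;T|O)\le k\delta+\eta$.*

*(ii) $H_\kappa(O|T)\le\xi+\eta$.*

**Proof.** See Appendix D. ∎

Point (i) says that $T$ carries little besides the orbit. Its left-hand side is the divergence of $\kappa$ from the $G'$-invariant encoders, which is the quantity plotted by Charvin et al. (2024). Point (ii) says that $T$ nearly determines the orbit. If $G'$ is the whole equivariance group of $\bar W$, both bounds become arbitrarily small when $k$ is taken large and then $\delta$ and $\xi$ small.

### 3.4. Relevant algebraic tools

Point (iii) of Theorem 4 rests on a degree bound for separating invariants.

**Theorem 6.** *Let $K$ be a subgroup of the symmetric group $S_n$, let $K\times S_m$ act on $\mathbb R^{n\times m}$ by permuting rows and columns, and let $b:=\max(n,m)$. Any two distinct orbits are separated by an invariant polynomial of degree at most*

$$
698\,nm+\frac{6b}{\lg(2b)}\lg(2|K|).
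$$

*In particular, invariants of degree at most $704\,|\mathcal A|$ separate the orbits of $\Gamma$ on $\mathbb R^{\mathcal A}$.*

**Proof.** See Appendix C. ∎

The proof discards row arrangements of the two matrices by multiplying together interpolation polynomials. It borrows two standard devices: keeping the least popular value, as in halving arguments, and refining a partition, as in graph isomorphism testing. The new part is the accounting, in which the degree spent is charged either to the shrinking set of arrangements or to the at most $n-1$ splits of a partition of the rows. All polynomials stay symmetric in the columns, which avoids a cost of order $m^2$.

## 4. Limitations

The optimal constant remains open: for large alphabets it lies between $1/2$ and $704$. Our results concern finite alphabets, and we report no experiments.

The number $k$ is a block length in the definition of problem (2). It is not the number of samples needed to estimate the orbits from data, since distinct orbits can have arbitrarily close pattern distributions.

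We also claim no efficient algorithm. The channel that sends an edge of a graph to a random endpoint has the automorphisms of the graph as its equivariances. Computing $\pi_G$ is thus at least as hard as graph isomorphism.

## 5. Conclusion

The projection on the orbits of the equivariance group solves a Divergence Information Bottleneck whose definition does not involve the group. A single input-output pair is not enough for this, whichever exponential family is used. Its coincidences with a linear number of further channel uses are enough, and linearly many are needed. Equivariances thereby receive the same orbit-level characterisation that was known for invariances.

## References

N. Ay, J. Jost, H. V. Lê and L. Schwachhöfer. *Information Geometry*. Springer, 2017.

J.-Y. Cai and A. Govorov. On a theorem of Lovász that $\hom(\cdot,H)$ determines the isomorphism type of $H$. arXiv:1909.03693, 2019.

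H. Charvin. *Structure and Information Parsimony: Emergence of Symmetries from Generalised Information Bottlenecks*. PhD thesis, University of Hertfordshire, 2026.

H. Charvin, N. Catenacci Volpi and D. Polani. Towards information theory-based discovery of equivariances. arXiv:2310.16555, 2023.

H. Charvin, N. Catenacci Volpi and D. Polani. An informational parsimony perspective on probabilistic symmetries. arXiv:2412.08954, 2024. Also in *PMLR* 282:1086–1120, 2026.

M. Göbel. Computing bases for rings of permutation-invariant polynomials. *Journal of Symbolic Computation*, 19:285–291, 1995.

S. Hordan, H. Derksen, M. Petrache and N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612, 2026.

L. Lovász. The rank of connection matrices and the dimension of graph algebras. *European Journal of Combinatorics*, 27:962–970, 2006.

A. Orlitsky, N. P. Santhanam and J. Zhang. Universal compression of memoryless sources over unknown alphabets. *IEEE Transactions on Information Theory*, 50:1469–1481, 2004.

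O. Shamir, S. Sabato and N. Tishby. Learning and generalization with the information bottleneck. *Theoretical Computer Science*, 411:2696–2711, 2010.

N. M. Thiéry. Algebraic invariants of graphs; a study based on computer exploration. *SIGSAM Bulletin*, 34(3), 2000. arXiv:0812.3082.

N. Tishby, F. C. Pereira and W. Bialek. The information bottleneck method. arXiv:physics/0004057, 2000.

## Appendix A. Proof of Proposition 2

We use a standard fact on exponential families (Ay et al., 2017). For full-support $p$, the projection $\tilde p$ is the unique element of $\mathcal E$ that gives the sufficient statistic the same mean as $p$, and it depends continuously on $p$. Thus $f(p):=p(a)/\tilde p(a)-p(a')/\tilde p(a')$ is continuous.

Parametrise the full-support distributions by the pairs $(p(X),W)$, which form a relatively open convex set. For $g=(\sigma,\tau)$ different from the identity, the affine condition $W^g=W$ has codimension at least $2$:

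- If $\sigma\ne e_{\mathcal X}$, one row determines another, which gives $|\mathcal Y|-1\ge2$ independent equations.
- Otherwise $\tau\neq e_{\mathcal Y}$, which gives an equation in each of the $|\mathcal X|\ge2$ rows.

Hence the set of $p$ with trivial group is connected and dense.

Suppose that $f$ has no zero on this set. Then it has a constant sign there, say positive, and so $f\ge0$ everywhere. Take $p$ in this set and let $p':=\tilde p-\epsilon(p-\tilde p)$, with $\epsilon>0$ small. Then $p'$ has full support and projection $\tilde p$, so $f(p')=-\epsilon f(p)<0$. This is a contradiction. ∎

## Appendix B. Proof of Theorem 4

### B.1. Factorisation and explicit form of the solutions

The next lemma adapts the sufficiency arguments of Shamir et al. (2010) and Charvin et al. (2024).

**Lemma 7.** *Every $\kappa\in\mathrm{DIB}_k(\lambda)$ factorises through $\pi_k$, and $\mathrm{DIB}_k(\Lambda_k)=\{\gamma\circ\pi_k:\gamma\text{ congruent}\}$.*

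**Proof.** Write $Z:=Z_k$ and $O:=\pi_k(A)$. Define

$$
\phi(a):=\big(\tilde p(a)/p(a),\ p(Z|a)\big),\qquad \psi(l,v):=-\log l+D(v\|p(Z)),
$$

where $l>0$ and $v$ is a distribution on the support of $p(Z)$. The level sets of $\phi$ are the classes of $\sim_k$, and $\psi$ is strictly convex. The two components of $\mathbb E[\phi(A)|T=t]$ are $(\kappa\cdot\tilde p)(t)/(\kappa\cdot p)(t)$ and the distribution of $Z$ given $t$. Therefore

$$
J_k(\kappa)=\mathbb E\,\psi\big(\mathbb E[\phi(A)|T]\big),\qquad\Lambda_k=\mathbb E\,\psi(\phi(A)). \tag{3}
$$

Moreover $Z$ is independent of $(A,T)$ given $O$, so

$$
I(A;T|Z)=I(O;T|Z)+I(A;T|O). \tag{4}
$$

Replace $\kappa$ by its $p$-weighted average over each class. This preserves the distribution of $(O,T,Z)$, hence $J_k$ and the first term of (4), and it cancels the second term. Every solution thus has $I(A;T|O)=0$. As $p$ has full support, this means $\kappa=\gamma\circ\pi_k$ for some channel $\gamma$.

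By (3) and strict convexity, $J_k(\kappa)\ge\Lambda_k$ holds exactly when $O$ is almost surely a function of $T$. For all such encoders the first term of (4) equals $H(O|Z)$, so the minimisers are those that factorise. Finally, for $\kappa=\gamma\circ\pi_k$, the variable $O$ is a function of $T$ exactly when $\gamma$ is congruent. ∎

### B.2. Patterns and polynomials (points (i) to (iii))

Call a family $(F_a)_{a\in\mathcal A}$ of polynomials on $\mathbb R^{\mathcal A}$ *covariant* if $F_{ga}(M)=F_a(M^g)$ for all $g\in\Gamma$, $a$ and $M$.

**Lemma 8.** *For $k\ge1$, we have $a\sim_k a'$ if and only if $F_a(W)=F_{a'}(W)$ for every covariant family of degree at most $k$.*

**Proof.** The family $F_a(M)=M(a)$ is covariant. For each pattern $z$, so is

$$
F_a(M)=|\mathcal X|^{-k}\sum_{(a_1,\dots,a_k):\ (a,a_1,\dots,a_k)\in z}M(a_1)\cdots M(a_k),
$$

whose value at $W$ is $p(z|a)$. This proves the "if" direction.

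Conversely, take a covariant family of degree at most $k$. Multiply its homogeneous component of degree $j$ by $\big(\sum_{a''} M(a'')/|\mathcal X|\big)^{k-j}$. This preserves covariance and the values at $W$, so we may assume

$$
F_a(M)=\sum_{a_1,\dots,a_k}c(a,a_1,\dots,a_k)\,M(a_1)\cdots M(a_k),
$$

with $c$ symmetric in its last $k$ arguments. Such coefficients are unique, so covariance makes $c$ invariant under the diagonal action of $\Gamma$. Thus $c$ is a function of the pattern, and $F_a(W)=|\mathcal X|^k\,\mathbb E[c(Z_k)|A=a]$. ∎

Lemma 8 and the definition of $\sim_0$ show that $\pi_{k+1}$ refines $\pi_k$, and that $\pi_k\circ g=\pi_k$ for $g\in G$. With Lemma 7, this proves point (ii). If $\kappa=\gamma\circ\pi_k$ with $\gamma$ congruent and $\kappa\circ g=\kappa$, then $\pi_k\circ g=\pi_k$, whence $W^g=W$. This completes point (i).

For point (iii), let $k\ge704|\mathcal A|$ and $a\sim_k a'$, and write $\mathbf 1_a$ for the indicator of $a$. If $F$ is a $\Gamma$-invariant polynomial of degree at most $k$, then $F_a(M):=F(M+2\cdot\mathbf 1_a)$ is covariant, because $(M+2\cdot\mathbf 1_{ga})^g=M^g+2\cdot\mathbf 1_a$. By Lemma 8, no such $F$ separates $W+2\cdot\mathbf 1_a$ from $W+2\cdot\mathbf 1_{a'}$. Theorem 6 then gives $g\in\Gamma$ with

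$$
(W+2\cdot\mathbf 1_{a'})^g=W+2\cdot\mathbf 1_a .
$$

Each side has exactly one entry larger than $1$. Hence $ga=a'$, and then $W^g=W$. So $a$ and $a'$ lie in the same orbit of $G$.

### B.3. The lower bound (point (iv))

We use the classical fact that a rotation of large order has no low-degree invariant that detects the angle. Let $q_1,\dots,q_d$ be pairwise coprime odd positive integers with product $Q$. Assume that they are small enough for the symbols to be named so that

$$
\mathcal A_1\supseteq\mathbb Z_{q_1}\sqcup\{*_{+1},*_{-1}\},\qquad
\mathcal A_i\supseteq\mathbb Z_{q_i}\sqcup\{*\}\ \ (1<i<d),\qquad
\mathcal A_d\supseteq(\mathbb Z_{q_d}\times\{\pm1\})\sqcup\{*\}.
$$

For $\theta\in\mathbb R$, $j_i\in\mathbb Z_{q_i}$, $r,s\in\{\pm1\}$ and arbitrary $a_i\in\mathcal A_i$, set

$$
B_\theta\big(j_1,\dots,j_{d-1},(j_d,s)\big):=s\cos\Big(\theta+2\pi\sum_i \frac{j_i}{q_i}\Big),\qquad
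B_\theta\big(*_r,a_2,\dots,a_{d-1},(j_d,s)\big):=2rs,
$$

and $B_\theta:=0$ elsewhere. Sums over the last coordinate vanish, so $W_\theta:=(1+B_\theta/3)/|\mathcal Y|$ is a positive channel. We consider the channel $W_0$ and the points $a_\pm:=(*_{\pm1},*,\dots,*)$.

*The two points lie in different orbits.* Suppose that an equivariance sends $a_+$ to $a_-$. Its first component sends $*_{+1}$ to $*_{-1}$. To preserve the entries of $B_0$ equal to $2$, its last component must send $(0,+1)$ to some $(j,-1)$. The slice of $B_0$ with last coordinate $(0,+1)$ contains the entry $1$. The slice at $(j,-1)$ contains only $0$, $\pm2$ and numbers $-\cos(2\pi l/Q)$ with $l\in\mathbb Z$. None of these equals $1$, because $Q$ is odd. This is a contradiction.

*They are equivalent for $k<Q$.* For $k=0$ this is clear. Otherwise, let $(F_a)$ be covariant of degree at most $k$. Then $f(\theta):=F_{a_+}(W_\theta)$ is a trigonometric polynomial of degree at most $k$. The shift $j_i\mapsto j_i+1$ fixes $a_+$ and turns $W_\theta$ into $W_{\theta+2\pi/q_i}$. So every frequency of $f$ is a multiple of each $q_i$, hence of $Q$, and $f$ is constant.

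Let $h\in\Gamma$ exchange $*_{+1}$ with $*_{-1}$, and each $(j,s)$ with $(j,-s)$. Then $ha_+=a_-$ and $W_0^h=W_\pi$, so

$$
F_{a_-}(W_0)=f(\pi)=f(0)=F_{a_+}(W_0).
$$

Lemma 8 gives $a_+\sim_k a_-$.

*Choice of the $q_i$.* Let $\ell_i$ be the $i$-th odd prime, and $q_i\geq 1$ its largest power with $2q_i+1\le|\mathcal A_i|$. Then $q_i\ge|\mathcal A_i|/(2\ell_i)$, which gives $c_d=\prod_i(2\ell_i)^{-1}$ and $c_2=1/60$. For large alphabets, the prime number theorem instead provides distinct admissible odd primes with $q_i=(1-o(1))|\mathcal A_i|$ for $i<d$ and $q_d=(\frac12-o(1))|\mathcal A_d|$. ∎

## Appendix C. Proof of Theorem 6

Fix $V,V'\in\mathbb R^{n\times m}$ in different orbits, and write $[n]:=\{1,\dots,n\}$. The function $\varphi(s):=(s-1)/\lg s$ is increasing for $s>1$. Hence, for numbers $2\le s_i\le s$,

$$
\sum_i(s_i-1)\le\varphi(s)\,\lg\prod_i s_i. \tag{5}
$$

We set $\beta:=2b/\lg(2b)$, so that $\beta\ge\varphi(2b)$.

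### C.1. Cuts and descents

An *arrangement* is a pair $\omega=(M,\sigma)\in\Omega:=\{V,V'\}\times K$. It stands for the matrix with columns $\omega_y:=(M(\sigma(i),y))_{i\in[n]}$, $y\in[m]$. For $u\in\mathbb R^n$, let $\nu_\omega(u)$ be the number of $y$ with $\omega_y=u$.

For a non-empty $S\subseteq\Omega$, let $U(S)$ be the finite set of vectors $u$ for which $\omega\mapsto\nu_\omega(u)$ is not constant on $S$. The *width* $w$ of $S$ is the largest number of values that one coordinate takes on $U(S)$. It is at most $2nm$, and it cannot increase when $S$ shrinks. Since $\sum_u\nu_\omega(u)=m$, a non-empty $U(S)$ has at least two elements, and then $w\ge2$.

A *cut of cost $c$* replaces $S$ by a non-empty set $S'=\{\omega\in S:F(\omega)\ne0\}$. Here $F$ is a polynomial of degree at most $c$ in the matrix entries that is invariant under column permutations.

**Lemma 9.** *If cuts of total cost $c$ lead from $\Omega$ to a set $S$ with $U(S)=\emptyset$, then an invariant of degree at most $c$ separates $V$ from $V'$.*

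**Proof.** All arrangements in $S$ have the same multiset of columns, so they all come from the same matrix, say $V$. The product of the polynomials of the cuts vanishes on $\Omega\setminus S$ and is a non-zero constant on $S$. Its sum over the row permutations in $K$ is invariant, non-zero at $V$, and zero at $V'$. ∎

A *descent* starts from the set $U(S)$. At each step, it picks a coordinate that takes $s\ge2$ values on the current set, and keeps one of the $s$ level sets. It ends when a single vector $u$ remains. We call $s$ the *branching number* of the step; always $s\le w$. The *length* of the descent is the sum of $s-1$ over its steps.

The *mass* of $R\subseteq U(S)$ is $\sum_{\omega\in S}\sum_{u\in R}\nu_\omega(u)$, which is at most $m|S|$. A *mass step* is a step that keeps a level set of least mass.

**Lemma 10.** *Consider a descent of length $\ell$ that ends at $u$.*

*(i) Discarding the arrangements for which $\nu_\omega(u)$ lies in a given set of at most $t$ integers is a cut of cost $t\ell$, provided that some arrangement survives.*

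*(ii) The set $S':=\{\omega\in S:\nu_\omega(u)\ge1\}$ is non-empty. If $P$ is the product of the branching numbers of the mass steps, then $P\le m|S|/|S'|$.*

**Proof.** (i) Multiplying one Lagrange polynomial per step gives a polynomial $f$ of degree at most $\ell$ on $\mathbb R^n$, equal to $1$ at $u$ and to $0$ on the rest of $U(S)$. Vectors outside $U(S)$ have constant multiplicity. So there is a constant $c_0$ with $\sum_yf(\omega_y)=\nu_\omega(u)+c_0$ on $S$. Take the product of $\sum_yf(\omega_y)-c_0-v$ over the discarded values $v$.

(ii) The multiplicity of $u$ is not constant, so it is positive somewhere. The mass of $\{u\}$ is at least $|S'|$ and at most $m|S|/P$. ∎

### C.2. Labels and weights

Fix a partition $\mathcal P$ of $[n]$. The *label* of $\omega=(M,\sigma)$ is $\big(M,(\sigma(E))_{E\in\mathcal P}\big)$. Let $L(S,\mathcal P)\ge1$ be the number of labels occurring in $S$. It cannot increase when $S$ shrinks, and it is at most $2$ for the one-cell partition.

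For $u\in\mathbb R^n$, let $\mathcal P_u$ be the common refinement of $\mathcal P$ and the level sets of $i\mapsto u_i$. Let $\chi(u):=|\mathcal P_u|-|\mathcal P|$, so that $0\le\chi(u)\le n-1$.

An *item* is a pair made of a label $(M,(X_E)_E)$ occurring in $S$ and an index $y\in[m]$. There are $mL(S,\mathcal P)$ items. An item *produces* $u$ if $\omega_y=u$ for some $\omega\in S$ with that label. In that case,

$$
\{u_i:i\in E\}=\{M(x,y):x\in X_E\}\quad\text{for every }E\in\mathcal P.
$$

So all vectors produced by one item have the same value of $\chi$, and each coordinate takes at most $1+\chi$ values on them. We give the item the weight $1/(1+\chi)$, which is at least $1/n$. For $R\subseteq U(S)$, let $\mathrm{wt}(R)$ be the total weight of the items that produce some vector of $R$. This is monotone in $R$.

**Lemma 11.**

*(i) If $R_1,\dots,R_s$ are the level sets of a coordinate on $R\subseteq U(S)$, then*

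$$
\sum_{c=1}^s\mathrm{wt}(R_c)\le\min\big\{mL(S,\mathcal P),\ n\,\mathrm{wt}(R)\big\}.
$$

*(ii) If $u\in U(S)$ and $\nu_\omega(u)\ge t\ge1$ on a non-empty $S'\subseteq S$, then $L(S',\mathcal P_u)\le(1+\chi(u))\,\mathrm{wt}(\{u\})/t$.*

*(iii) If $\chi(u)=0$, then $\nu_\omega(u)$ depends only on the label of $\omega$.*

**Proof.** (i) An item of weight $1/(1+\chi)$ contributes to at most $1+\chi$ terms. The sum is therefore at most the number of items that produce a vector of $R$. This number satisfies both bounds.

(ii) Exactly $(1+\chi(u))\,\mathrm{wt}(\{u\})$ items produce $u$. If $\omega=(M,\sigma)$ has label $(M,(X_E)_E)$ and $\omega_y=u$, then for every cell $E$ and value $v$,

$$
\sigma(\{i\in E:u_i=v\})=\{x\in X_E:M(x,y)=v\}.
$$

So each item producing $u$ determines one label for $\mathcal P_u$. Each label for $\mathcal P_u$ occurring in $S'$ is obtained in this way from at least $t$ items.

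(iii) Here $u$ has a constant value $u_E$ on each cell $E$. Thus $\omega_y=u$ if and only if $M(x,y)=u_E$ for all $E$ and all $x\in X_E$. ∎

### C.3. First phase: width larger than $2m$

Start with $S=\Omega$ and the one-cell partition $\mathcal P$. While $w>2m$, perform the following round.

1. Run a descent whose first step uses a coordinate with $w$ values. At the first step, and at every step with branching number larger than $2n$, keep a level set of least weight. Let $e\ge1$ be the number of these steps. All other steps are mass steps.
2. With $u$ the endpoint, cut to $S':=\{\omega\in S:\nu_\omega(u)\ge1\}$ and replace $\mathcal P$ by $\mathcal P_u$.

The mass steps have branching numbers at most $\min(w,2n)$. By (5) and Lemma 10(ii), they contribute to the length at most

$$
\varphi(w)\lg m+\varphi(2n)\lg\frac{|S|}{|S'|}\le w+\beta\lg\frac{|S|}{|S'|}.
$$

The other steps contribute at most $ew$. By Lemma 10(i), the round costs at most

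$$
2ew+\beta\lg(|S|/|S'|). \tag{6}
$$

Let $L$ and $L'$ be the numbers of labels before and after the round, and let $\chi:=\chi(u)$. By Lemma 11(i), the weight is at most $mL/w$ after the first step, and each of the other $e-1$ least-weight steps at least halves it. Lemma 11(ii) and $w>2m$ give

$$
L'\le2^{-e}L\,\frac{2m(1+\chi)}{w}\le2^{-e}L\Big(1+\frac{2m\chi}{w}\Big).
$$

Since $\lg(1+x)\le\frac32x$ for $x\ge0$, it follows that

$$
ew\le w(\lg L-\lg L')+3m\chi. \tag{7}
$$

Sum (7) over the first $N$ rounds. The widths $w_r$ are non-increasing and $\lg L_r\ge0$, so summation by parts gives

$$
\sum_{r\le N}w_r(\lg L_r-\lg L_{r+1})\le w_1\lg L_1\le2nm .
$$

The values of $\chi$ add up to at most $n-1$, as they count new cells. Hence $\sum_{r\le N}e_rw_r\le5nm$ for every $N$. The phase therefore ends, and the terms $2ew$ in (6) add up to at most $10nm$.

### C.4. Second phase: width at most $2m$

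We now keep a separate partition $\mathcal P^{(j)}$ for each integer $j\ge0$, each starting as the one-cell partition. We write $L_j$, $\chi_j$ and $\mathrm{wt}_j$ for the associated quantities. While $U(S)\ne\emptyset$, we perform the following round.

Pick a coordinate with $w$ values on $U(S)$. From each of its $w$ level sets, complete a descent using only mass steps. This yields $w$ *candidates* $u$. Let $P(u)$ be the product of the branching numbers after the first step. By (5), the descent to $u$ has length

$$
\ell(u)\le\varphi(w)\lg(wP(u)). \tag{8}
$$

**Case A: some candidate has $P(u)\ge2m^2$.** Cut to $S':=\{\omega\in S:\nu_\omega(u)\ge1\}$, and leave the partitions unchanged. By Lemma 10(ii), the ratio $\rho:=|S|/|S'|$ satisfies $\rho\ge P(u)/m\ge2m$. So $wP(u)\le2m\cdot m\rho\le\rho^3$. By (8), the round costs at most

$$
3\beta\lg(|S|/|S'|). \tag{9}
$$

**Case B: all candidates have $P(u)<2m^2$.** For a candidate $u$, let $r+1\ge2$ be the number of values of $\nu_\omega(u)$ on $S$. The largest of them is at least $r$. Each positive value is the size of a class of identical columns of $V$ or of $V'$. Hence $r(r+1)/2\le2m$, and $r\le2\sqrt m$.

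Set $t:=\min\{r,\lceil4m/w\rceil\}$. Then $tw<4m+w\le6m$, so there is a unique integer $j\ge0$ with

$$
4m\,2^{-j}\le tw<8m\,2^{-j}. \tag{10}
$$

We call $j$ the *class* of the candidate. If $j\ge1$, then $t<4m/w$, so $t=r$.

Since $\sum_{j\geq 0}2^{-j-1}=1$, some class $j$ contains at least $2^{-j-1}w$ candidates. The candidates lie in distinct level sets of one coordinate, so by Lemma 11(i) their weights $\mathrm{wt}_j(\{u\})$ add up to at most $mL_j$. We can thus choose a candidate $u$ of class $j$ with $\mathrm{wt}_j(\{u\})\le2^{j+1}mL_j/w$. By (10),

$$
\mathrm{wt}_j(\{u\})/t\le2^{2j-1}L_j. \tag{11}
$$

We say that the round has class $j$, and we finish it in one of two ways.

- *If $j=0$ or $\chi_j(u)\ge1$,* discard the arrangements with $\nu_\omega(u)\in\{0,\dots,t-1\}$, and replace $\mathcal P^{(j)}$ by $\mathcal P^{(j)}_u$. Some arrangement survives, because $t\le r$. By Lemma 11(ii) and (11), the new number of labels is $L_j'\le(1+\chi_j(u))\,2^{2j-1}L_j$.
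- *If $j\ge1$ and $\chi_j(u)=0$,* then $\nu_\omega(u)$ is a non-constant function of the label, by Lemma 11(iii). Among its values on $S$, keep one carried by the fewest labels, and discard the other $r=t$ values. Then $L_j'\le L_j/2$.

Since $\lg(1+\chi)\le\chi$ for integers $\chi\ge0$, both alternatives give

$$
\lg L_j'\le\lg L_j-1+(2j+1)\chi_j(u). \tag{12}
$$

*Number of rounds of class $j$.* The quantity $\lg L_j$ is at most $1$ initially and stays non-negative. Rounds that are not of class $j$ leave $\mathcal P^{(j)}$ unchanged, so they do not increase it. The values $\chi_j(u)$ over the rounds of class $j$ add up to at most $n-1$. By (12), there are at most $1+(2j+1)(n-1)\le(2j+1)n$ such rounds.

Only finitely many classes occur, by (10), and Case A strictly shrinks $S$. The phase therefore ends, with $U(S)=\emptyset$.

*Cost of a round of class $j$.* From (10) and $t\le2\sqrt m$ we get $\sqrt m\le2^{j-1}w$. Hence $P(u)<2m^2\le2^{4j}w^4$. As $\lg w\ge1$, inequality (8) gives $\ell(u)\le(4j+5)w$. By Lemma 10(i) and (10), the round costs at most $t\,\ell(u)\le8m(4j+5)2^{-j}$.

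The total cost of Case B is thus at most

$$
8nm\sum_{j\ge0}(2j+1)(4j+5)2^{-j}=8nm\cdot86=688\,nm .
$$

### C.5. End of the proof

The logarithmic terms in (6) and (9) telescope, and add up to at most $3\beta\lg|\Omega|$. The total cost of both phases is therefore at most $698\,nm+3\beta\lg(2|K|)$. Lemma 9 gives the first claim.

For the second claim, index the columns by a largest factor of $\mathcal A$, of size $m$. Index the rows by the product of the other factors, whose sizes $n_i$ have product $n$. Then $\Gamma=K\times S_m$ with $|K|=\prod_i n_i!$. Each $n_i$ is at most $\min(n,m)$, so

$$
\lg(2|K|)\le1+\sum_i n_i\lg n_i\le1+\min(n,m)\lg n\le\min(n,m)\lg(2b).
$$

The degree is at most $698\,nm+6b\min(n,m)=704\,|\mathcal A|$. ∎

## Appendix D. Proof of Theorem 5

Write $Z:=Z_k$.

*The pattern nearly determines the orbit.* Since $\log(1+x)\le\sqrt x$ for $x\geq 0$,

$$
H(O|Z)\le\sum_{o,z}\sqrt{p(o,z)\,\big(p(z)-p(o,z)\big)}.
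$$

By subadditivity of the square root, this is at most the sum of $\sqrt{\Pr(\mathbf a)\Pr(\mathbf a')}$ over the ordered pairs of tuples $\mathbf a,\mathbf a'\in\mathcal A^{k+1}$ that have the same pattern and whose first entries lie in different $G'$-orbits. For each such pair, $\mathbf a'=g\mathbf a$ for some $g$ with $\pi_{G'}\circ g\ne\pi_{G'}$. Hence, by the Cauchy–Schwarz inequality,

$$
H(O|Z)\le\sum_{g:\ \pi_{G'}\circ g\ne\pi_{G'}}\mathrm{BC}(g)^k\sum_a\sqrt{p(a)p(ga)}\le\eta .
$$

*The encoder $\pi_{G'}$ is feasible.* By the chain rule,

$$
\Lambda_k-J_k(\pi_{G'})=\sum_o p(o)\,D\big(p(A|o)\|\tilde p(A|o)\big)+I(A;Z|O).
$$

Let $\bar p:=p(X)\bar W$. The ratio $\bar p/\tilde p$ is constant on $G'$-orbits, so $\tilde p(A|o)=\bar p(A|o)$. The first term is thus at most $D(p\|\bar p)\le\delta$.

The distribution of the pattern given $A$ under the channel $\bar W$ depends only on $O$. Using it as a reference distribution, and then applying data processing, gives

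$$
I(A;Z|O)\le k\,D\big(\mu\,\|\,\bar W/|\mathcal X|\big)\le k\delta .
$$

So $J_k(\pi_{G'})\ge\Lambda_k-\xi$.

*Conclusion.* Comparing a solution $\kappa$ with $\pi_{G'}$ gives $I(A;T|Z)\le H(O|Z)\le\eta$. As $O$ is a function of $A$,

$$
I(A;T|O)\le I(A;Z|O)+I(A;T|O,Z)\le k\delta+I(A;T|Z)\le k\delta+\eta,
$$

which is point (i). The constraint, together with $D(\kappa\cdot p\|\kappa\cdot\tilde p)\le D(p\|\tilde p)$, gives $I(A;Z|T)=I(A;Z)-I(T;Z)\le\xi$. Therefore

$$
H(O|T)=I(O;Z|T)+H(O|T,Z)\le\xi+\eta,
$$

which is point (ii). ∎

## Appendix E. On the form of the constraint

Charvin et al. (2024) introduce the preserved divergence as $\inf_r D(\kappa\cdot p\|\kappa\cdot r)$ over the closure of $\mathcal E$, and identify it with its value at $r=\tilde p$. The two can differ. For example, take $\mathcal E=\mathcal E_{\rm ce}$ with $|\mathcal X|\ge2$, and let $\kappa$ be the indicator of a pair with $p(x,y)<1/|\mathcal Y|$ and $p(y|x)\ne1/|\mathcal Y|$. The choice $r(x)=|\mathcal Y|\,p(x,y)$ makes the divergence vanish, whereas $\tilde p$ does not. Their proofs and their algorithm use $\tilde p$, and so does (1).

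Our statements about $\mathrm{DIB}_k(\Lambda_k)$ hold under both readings. An encoder that is feasible for the infimum is feasible for (2). Conversely, suppose that $J_k(\kappa)=\Lambda_k$, and write $q:=\kappa\cdot p$ and $\tilde q:=\kappa\cdot\tilde p$. By the proof of Lemma 7, $q(t)/\tilde q(t)=p(a)/\tilde p(a)$ whenever $\kappa(t|a)>0$. For $r\in\mathcal E_{\rm ce}$, Jensen's inequality then gives

$$
D(q\|\tilde q)-D(q\|\kappa\cdot r)\le\log\sum_a r(a)\frac{p(a)}{\tilde p(a)}=\log\sum_{x,y}r(x)W(y|x)=0 .
$$

The infimum over the factor $\Delta_{\mathcal Z_k}$ is attained at $p(Z_k)$. So the two feasible sets coincide at $\lambda=\Lambda_k$.
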